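# THE PRICE OF MONOTONICITY IN FAIRNESS-AWARE FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fairness-aware federated learning (FAFL) gives each client a personal parameter $\alpha_i$, and a smaller value is meant to protect that client better. We ask whether a client can be hurt by requesting more protection, and what it costs to rule this out. Under FAFL, such a request can multiply the client's own loss by an arbitrary factor. We prove that no deterministic training rule avoids the effect while staying close to the FAFL optimum. Let $\tau=\mathbb E[1/\alpha_i]$. Plain weighted averaging never hurts the requesting client and approximates the optimum within a factor $\tau$. No rule with this property can guarantee a factor below $\tau-1$, even for convex, smooth and Lipschitz losses. For $n$ clients with general losses, the optimal factor is $\Theta(\sqrt n)$. In contrast, a factor $2$ is achievable if the server may impose surcharges, or if a client's loss is allowed to double.

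## 1 INTRODUCTION

Federated learning usually minimizes an average of client losses (McMahan et al., 2017), which can leave some clients with a poor model. Proposed remedies replace the average by the maximum (Mohri et al., 2019), by a power mean (Li et al., 2020), or by the conditional value at risk, CVaR (Pillutla et al., 2021). FAFL (Anonymous) goes further by giving each client its own risk level $\alpha_i$. Lowering $\alpha_i$ raises the largest weight that client $i$ can receive, and the FAFL experiments tune these levels client by client.

A personal parameter of this kind should work in the advertised direction: lowering $\alpha_i$, with everything else fixed, should not raise the loss of client $i$. We call this property *monotonicity*. Other work on risk-averse distributed learning concentrates on optimizing a given objective (Lan and Zhang, 2022; Guo and Yang, 2024; Rahimi and Kalogerias, 2026). To our knowledge, monotonicity in personal risk levels has not been studied.

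The closest results concern the no-show paradox in voting. Moulin (1988) showed that, with enough candidates and voters, every Condorcet-consistent rule sometimes rewards abstention. Brandl et al. (2019) showed that maximizing a sum of utilities guarantees participation, and proved converses under further axioms. These results concern exact requirements and do not bound approximation ratios. Archer and Tardos (2001) studied monotonicity as a constraint on approximation, mainly for scheduling.

In this work, we determine how well a monotone rule can approximate the FAFL objective. Our lower bounds apply to every deterministic rule, with no assumption of continuity, symmetry or computational efficiency. We borrow Moulin's pattern of adding and removing agents around a cycle of alternatives. The new difficulty is that a rule may be far from optimal and may compromise anywhere in a convex set of models. Our contributions are the following.

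- We show that the best ratio of a monotone rule lies between $\tau-1$ and $\tau$, under the convexity and smoothness assumptions used to analyze FAFL. In the worst case, nothing monotone is substantially better than weighted averaging.
- For general losses and $n=\Theta(\tau^r)$ clients, where $r$ is a fixed positive integer, we show that the best ratio is $\Theta(\tau^{r/(r+1)})$. In terms of $n$ alone it is $\Theta(\sqrt n)$.
- We give two relaxations, each of which reduces the ratio to $2$.

Section 2 fixes notation and Section 3 defines monotonicity. Section 4 presents four training rules, and Section 5 states their guarantees and the lower bounds. Section 6 gives a three-client example. The proofs are in the appendix.

## 2 PRELIMINARIES

**Notation:** We write $(x)_+=\max(x,0)$ and take a maximum over the empty set to be $0$. For $c\in\mathbb R_+^n$ and $E\subseteq[n]$, let $c(E)=\sum_{i\in E}c_i$, and let $c1_E$ be $c$ with the coordinates outside $E$ set to zero. The softplus function $\phi_\mu(x)=\mu\log(1+e^{x/\mu})$ is smooth, convex and strictly increasing, and $(x)_+\le\phi_\mu(x)\le(x)_++\mu$.

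**Federated Learning Scenario:** A *federation* consists of a compact model set $\mathcal W\subset\mathbb R^d$, continuous losses $f^1,\dots,f^n:\mathcal W\to\mathbb R_+$, and positive data shares $p_i$ summing to one. We write $f=(f^1,\dots,f^n)$. A federation is *regular* if $\mathcal W$ is convex and each loss is convex, smooth and Lipschitz on it.

FAFL allows $\alpha_i\in[p_i,1]$. It is convenient to work with the *caps* $c_i=p_i/\alpha_i\in[p_i,1]$, so that more protection means a larger cap. We call $c$ a *profile*. The quantity $\tau(c)=\sum_ic_i$ is the parameter $\tau_\alpha=\mathbb E[1/\alpha_i]$ of FAFL. For $c,x\in\mathbb R_+^n$, define
$$\rho_c(x)=\max\Big\{\sum_i\lambda_ix_i:\ 0\le\lambda_i\le c_i,\ \sum_i\lambda_i\le1\Big\}.$$
At a profile, the maximum is attained with $\sum_i\lambda_i=1$. Hence $f_c(\omega):=\rho_c(f(\omega))$ is the FAFL objective. We denote its minimum over $\mathcal W$ by $f_c^*$.

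**Lemma 1.** *The function $\rho_c(x)$ is continuous in $x$ and nondecreasing in $c$ and $x$. Moreover:*

(a) *If $c(E)\le1$, then $\rho_c(x)\ge\sum_{i\in E}c_ix_i$.*

(b) *For every $E$, $\ \rho_c(x)\le\sum_{i\in E}c_ix_i+\rho_{c1_{[n]\setminus E}}(x)\le\sum_{i\in E}c_ix_i+\max_{i\notin E}x_i$.*

(c) *For $E=\{i:x_i>\rho_c(x)\}$, we have $\sum_{i\in E}c_ix_i\le\rho_c(x)$.*

(d) *$\rho_c(x)=\min_{\eta\ge0}\{\eta+\sum_ic_i(x_i-\eta)_+\}$.*

Part (d) is the representation of Rockafellar and Uryasev (2000) on which FAFL is built.

## 3 MONOTONE FEDERATED LEARNING

### 3.1 PROBLEM FORMULATION

A *rule* for a federation is any map from profiles $c$ to models $\omega(c)\in\mathcal W$. It may be designed with full knowledge of all the losses.

**Definition 1 (Monotonicity).** *Let $\gamma\ge1$. A rule is $\gamma$-monotone if*
$$f^i(\omega(c'))\le\gamma f^i(\omega(c))$$
*whenever $c'$ is obtained from $c$ by raising only $c_i$. It is monotone if it is $1$-monotone.*

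A constant rule is monotone, so we also require the rule to respect the objective.

**Definition 2 (Approximation).** *Let $G:[1,\infty)\to[1,\infty)$ be nondecreasing, possibly constant. A rule is $G$-approximate if $f_c(\omega(c))\le G(\tau(c))f_c^*$ at every profile.*

### 3.2 CONNECTION TO INCENTIVES

Suppose that the server grants each client a maximum cap, and that a client may claim less than its grant. A rule is monotone exactly when, for all grants, claiming the full grant is a dominant strategy. Under a rule that is not monotone, some client is better off declining the protection it was offered. Likewise, an operator who lowers $\alpha_i$ to help client $i$ may achieve the opposite.

## 4 THE PROPOSED RULES

**Weighted Averaging:** Minimize $\sum_ic_if^i(\omega)$. This is the standard federated objective with weights $p_i/\alpha_i$.

**Power Averaging:** For $r\ge1$, minimize
$$\sum_iw(c_i)f^i(\omega)^{1+1/r},\qquad w(t)=t\min(1,nt)^{1/r}.$$
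This is the $q$-FFL objective of Li et al. (2020) with new weights.

**FAFL with Surcharges:** Let $(\omega(c),\eta(c))$ be any minimizer of $\eta+\sum_ic_i(f^i(\omega)-\eta)_+$ over $\mathcal W\times\mathbb R_+$. Charge client $i$ the amount that brings its total cost to
$$y_i(c)=f_c^*+(1-c_i)\big(f^i(\omega(c))-\eta(c)\big)_+.\tag{1}$$
The surcharge can be a fee. Where feasible, it can instead be a degraded copy of the model, as in the accuracy shaping of Karimireddy et al. (2022).

**Balanced Threshold:** With $Z_E=\sum_{i\in E}c_ix_i$, define
$$\Psi_c(x)=\min_{E\subseteq[n]}\Big\{Z_E+\max\big(Z_E,\ \max_{i\notin E}x_i\big)\Big\}.\tag{2}$$
Return the lexicographically first minimizer of $\Psi_c(f(\omega))$. The second term in (2) plays the role of $\eta$, but it cannot fall below the tail cost $Z_E$.

## 5 THEORETICAL RESULTS

### 5.1 THE PRICE OF MONOTONICITY

#### 5.1.1 ARBITRARILY MANY CLIENTS

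Our main result shows that weighted averaging is optimal up to an additive one.

**Theorem 1.**

(a) *In every federation, weighted averaging is monotone and satisfies $f_c(\omega(c))\le\tau(c)f_c^*$.*

(b) *If $G(\tau)<\tau-1$ for even one value of $\tau$, then some regular federation has no monotone $G$-approximate rule.*

**Remark 1.** The additive one comes from the constraint $\alpha_i\le1$. The heterogeneous CVaR of FAFL is defined whenever $\tau_\alpha\ge1$. For rules on the larger domain $\{c\in(0,1]^n:\tau(c)\ge1\}$, part (b) holds as soon as $G(\tau)<\tau$. On that domain the optimal ratio is exactly $\tau$.

The lower bound rests on a tension within the objective. A burden costs less when it is spread over a group of total cap greater than one. It costs no more when it is concentrated on a client with a tiny cap. We alternate these operations to build a federation in which every model is *defeated*: some group can improve its own objective by a factor close to $\tau-1$, while all other clients strictly gain. We then add *guard* clients, which confine the rule to the neighborhood of one defeating move, and lower the caps outside the group. Monotonicity forbids the rule to make the move, while the approximation guarantee requires it.

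#### 5.1.2 A BOUNDED NUMBER OF CLIENTS

When the number of clients is limited, power averaging does better.

**Theorem 2.**

(a) *Power averaging is monotone and satisfies*
$$f_c(\omega(c))\le2^{1/(r+1)}\big(\tau(c)+n^{1/r}\big)^{r/(r+1)}f_c^*.$$

(b) *Let $s\ge2$ and $r\ge1$ be integers, and suppose $G(s+3)<\frac12s^{r/(r+1)}$. Then some federation with finite $\mathcal W$ and $n\le5s^r$ has no $G$-approximate rule that is $(1+\frac1{3s^r})$-monotone.*

(c) *There are regular federations with arbitrarily large $n$ in which every monotone $K$-approximate rule has $K=\Omega(n^{1/9})$.*

For $n\le5s^r$ and $\tau(c)\le s+3$, the ratio in (a) is at most $8s^{r/(r+1)}$. Thus (a) and (b) match within a factor $16$. Taking $r=1$, the best constant ratio for federations of at most $n\ge10$ clients lies between $\frac12\sqrt{\lfloor n/5\rfloor}$ and $2\sqrt n$. Part (b) also shows that $(1+\epsilon)$-monotonicity forces a ratio of $\Omega(\epsilon^{-1/2})$.

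### 5.2 RELAXATIONS

The lower bounds assume that all clients use one model without payments, and they tolerate little or no harm. Relaxing either assumption removes the dependence on $\tau$ and $n$.

**Theorem 3.** *In every federation, the costs in (1) satisfy $y_i(c)\ge f^i(\omega(c))$ and $\rho_c(y(c))\le2f_c^*$. Each $y_i$ is nonincreasing in $c_i$.*

This also limits the harm done by unmodified FAFL: however far client $i$ raises its cap from the profile $c$, its loss stays at most $y_i(c)$.

**Theorem 4.** *In every federation, the balanced threshold rule is $2$-monotone and $2$-approximate.*

Theorem 4 uses a single shared model and no payments. We make no claim that (2) can be minimized efficiently.

## 6 AN EXAMPLE

Exact FAFL already fails to be monotone with three clients of equal size and affine losses. Let $\mathcal W=[0,1]$, $0<\epsilon<1$, and
$$f^1=\omega+\epsilon(1-\omega),\qquad f^2=\omega,\qquad f^3=\omega+3(1-\epsilon/2)(1-\omega).$$
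Fix $c_2=1$ and $c_3=1/3$. For $c_1\le2/3$, the worst-case weights are $(c_1,\frac23-c_1,\frac13)$, so
$$f_c(\omega)=1+\epsilon\big(c_1-\tfrac12\big)(1-\omega).$$

Table 1: Client 1 requests more protection.

| $\alpha_1$ | Cap $c_1$ | Unique FAFL model | Loss of client 1 |
|---|---|---|---|
| $1$ | $1/3$ | $\omega=0$ | $\epsilon$ |
| $1/2$ | $2/3$ | $\omega=1$ | $1$ |

Halving $\alpha_1$ moves client 1 from its best model to its worst. Hence there is no finite $\gamma$ for which FAFL is always $\gamma$-monotone. In the first row $y_1(c)=1+\epsilon/2$, so the limit on harm given by Theorem 3 is attained as $\epsilon\to0$.

## 7 CONCLUSION

Personal risk levels can work against the clients that they are meant to protect. In the worst case, preventing this gives up essentially all of FAFL's advantage over weighted averaging. Surcharges, or a tolerance of a factor two, restore a constant ratio.

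Our lower bounds are worst-case constructions with very unequal data shares, and the violations that they force may be small. Three questions remain open. We do not know the exact ratio between $\tau-1$ and $\tau$ when $\alpha_i\le1$. For regular federations, we only locate the exponent of $n$ between $1/9$ and $1/2$. Finally, our lower bounds do not cover randomized rules that are monotone only in expectation.

## REFERENCES

Anonymous. Fairness-aware federated learning. Manuscript under double-blind review.

A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. In *FOCS*, 2001.

F. Brandl, F. Brandt, and J. Hofbauer. Welfare maximization entices participation. *Games and Economic Behavior*, 2019. arXiv:1508.03538.

Z. Guo and T. Yang. Communication-efficient federated group distributionally robust optimization. arXiv:2410.06369, 2024.

S. P. Karimireddy, W. Guo, and M. I. Jordan. Mechanisms that incentivize data sharing in federated learning. arXiv:2207.04557, 2022.

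G. Lan and Z. Zhang. Optimal methods for convex risk averse distributed optimization. arXiv:2203.05117, 2022.

T. Li, M. Sanjabi, A. Beirami, and V. Smith. Fair resource allocation in federated learning. In *ICLR*, 2020.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. In *ICML*, 2019.

H. Moulin. Condorcet's principle implies the no show paradox. *Journal of Economic Theory*, 45:53–64, 1988.

K. Pillutla, Y. Laguel, J. Malick, and Z. Harchaoui. Federated learning with superquantile aggregation for heterogeneous data. arXiv:2112.09429, 2021.

H. Rahimi and D. Kalogerias. FedeRage: Provably convergent agnostic federated learning under general client drift. arXiv:2609.21057, 2026.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–42, 2000.

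## A PROOF OF LEMMA 1

*Proof.* Continuity and monotonicity follow from the definition. For (a), take $\lambda=c1_E$. For (b), split a feasible $\lambda$ into its parts on and off $E$. For (c), if $c(E)\ge1$, a feasible $\lambda$ of total weight one supported on $E$ would have value greater than $\rho_c(x)$. So $c(E)<1$, and (a) applies. Part (d) is linear programming duality, with multiplier $\eta$ for the constraint $\sum_i\lambda_i\le1$. □

## B THE GUARD LEMMA

A *core system* consists of a set $H\subset\mathbb R^d$, a finite set $I$ of clients with losses $f^i:H\to\mathbb R_+$, and reference caps $\bar c_i\in(0,1]$. We allow two cases.

- In the *finite case*, $H$ is finite.
- In the *affine case*, $H$ is an affine subspace, the losses are convex and smooth, and $\sum_if^i$ has bounded sublevel sets.

For $U\subseteq I$, write $R_U(\omega)=\rho_{\bar c1_U}(f(\omega))$. For $K\ge1$, a point $\omega\in H$ is *$(K,\sigma)$-defeated* if there are $\omega'\in H$ and $U\subseteq I$ such that
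$$\bar c(U)\le\sigma,\qquad R_U(\omega)>KR_U(\omega'),\qquad f^i(\omega')<f^i(\omega)\ \text{ for all }i\in I\setminus U.\tag{B.1}$$

**Lemma B.1.** *Let $\kappa\in(0,1]$ and $K=G(\sigma+\kappa+1)$. Suppose that every point of $H$ is $(K,\sigma)$-defeated. Then some federation has no monotone $G$-approximate rule.*

*In the affine case this federation is regular. In the finite case it has $\mathcal W=H$ and at most $|I|+|H|+1$ clients. If, in the finite case, the last condition of (B.1) always holds in the form $\gamma f^i(\omega')<f^i(\omega)$, then the federation has no $\gamma$-monotone $G$-approximate rule.*

*Proof.* Fix $\omega^0\in H$, and put
$$\bar K=G(\bar c(I)+2),\qquad A=\{\omega\in H:R_I(\omega)\le\bar K(R_I(\omega^0)+1)\}.$$
The set $A$ contains $\omega^0$. It is compact, because $R_I\ge\bar c_if^i$ for each $i$.

**Step 1: a guard for each $\omega\in A$.** Take $\omega'$ and $U$ as in (B.1), and note that $\omega'\ne\omega$. Choose $e\in(0,1]$ and an open neighborhood $V$ of $\omega$ in $H$ such that
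$$R_U(u)>K(R_U(\omega')+2e)\quad\text{for all }u\in V.\tag{B.2}$$
Let $S$ be the segment $[\omega,\omega']$ in the affine case, and $\{\omega,\omega'\}$ in the finite case. List $I\setminus U$ as $i_1,\dots,i_k$. By (B.1), together with convexity in the affine case, $\omega$ is the unique maximizer of each $f^{i_l}$ on $S$.

We claim that some $\delta>0$ has the following property.

> (P) Suppose that $u_0,\dots,u_k\in H$ lie within distance $\delta$ of $S$, that $\|u_0-\omega\|\le\delta$, and that $f^{i_l}(u_l)\ge f^{i_l}(u_{l-1})$ for $1\le l\le k$. Then $u_k\in V$.

Otherwise, take counterexamples with $\delta\to0$ and pass to a convergent subsequence. The limit points lie in $S$, satisfy the same loss inequalities, and have $u_0=\omega$ and $u_k\notin V$. Uniqueness of the maximizer gives $u_l=\omega$ for all $l$ by induction, a contradiction. In the finite case, we also take $\delta$ smaller than every distance between distinct points of $H$.

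Choose $M$ with $\kappa M\delta^2>\bar K(R_I(\omega)+1)$, and define
$$g_\omega(u)=M\operatorname{dist}(u,S)^2+e\frac{\|u-\omega\|^2}{\|\omega'-\omega\|^2},\qquad C_\omega=\Big\{u\in H:g_\omega(u)<\frac{e\delta^2}{\|\omega'-\omega\|^2}\Big\}.$$
Then $g_\omega(\omega)=0$ and $g_\omega(\omega')=e$. The set $C_\omega$ is an open neighborhood of $\omega$, and its points lie within $\delta$ of $\omega$. In the affine case $g_\omega$ is convex and smooth.

**Step 2: the federation.** Finitely many of the sets $C_\omega$ cover $A$. For each of them, add a guard client with loss $g_\omega$. Also add one null client with loss zero. In the finite case let $\mathcal W=H$. In the affine case let $\mathcal W$ be a closed ball in $H$ containing $A$ and the finitely many points $\omega'$. All losses are Lipschitz on this ball.

Give each non-null client the share $\pi$, and give the null client the rest. Take $\pi>0$ so small that the null share is positive, that $\pi<\min(\kappa,\min_i\bar c_i)$, and that
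$$\pi\max_{u\in\mathcal W}(\text{sum of all losses at }u)\le e_{\min},$$
where $e_{\min}$ is the least $e$ among the guards.

We use only profiles of the following form. A set $J\subseteq I$ has its reference caps, at most one guard $g$ has cap $\kappa$, and every other cap equals the client's share. Set $g=0$ if no guard is raised. By Lemma 1,
$$\max\{R_J(u),\kappa g(u)\}\le f_c(u)\le R_J(u)+\kappa g(u)+e_{\min}.\tag{B.3}$$
Also $\tau(c)\le\bar c(J)+\kappa+1$, so $G(\tau(c))\le\bar K$.

**Step 3: the contradiction.** Suppose that a monotone $G$-approximate rule exists. Start with $J=I$ and no guard raised. Comparison with $\omega^0$ in (B.3) shows that the outcome lies in $A$. It therefore lies in $C_\omega$ for some guard.

Raise that guard's cap to $\kappa$. Its loss cannot increase, so the new outcome $u_0$ is still in $C_\omega$. Next lower the caps of $i_1,\dots,i_k$ to $\pi$, one at a time, and call the outcomes $u_1,\dots,u_k$. Monotonicity gives $f^{i_l}(u_l)\ge f^{i_l}(u_{l-1})$. At each of these profiles,
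$$\kappa g_\omega(u_l)\le f_c(u_l)\le\bar Kf_c(\omega)\le\bar K(R_I(\omega)+1)<\kappa M\delta^2.$$
Thus every $u_l$ lies within $\delta$ of $S$, and (P) gives $u_k\in V$.

At the last profile $J=U$, so $G(\tau(c))\le K$. But (B.2) and (B.3) give
$$f_c(u_k)\ge R_U(u_k)>K(R_U(\omega')+2e)\ge Kf_c(\omega')\ge Kf_c^*,$$
a contradiction.

For the last assertion, run the same steps with a $\gamma$-monotone rule. Here $C_\omega=\{\omega\}$, and $\omega$ is the only zero of $g_\omega$, so $u_0=\omega$. As before, each $u_l$ lies in $\{\omega,\omega'\}$. A step from $\omega$ to $\omega'$ would violate $\gamma$-monotonicity for the client whose cap was lowered. Hence $u_k=\omega\in V$, and the same contradiction follows. □

## C PROOF OF THEOREM 1

*Proof of (a).* Let $c'$ be obtained from $c$ by raising $c_i$. Adding the optimality inequalities at the two profiles gives
$$(c_i'-c_i)\big(f^i(\omega(c'))-f^i(\omega(c))\big)\le0.$$
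This standard exchange argument proves monotonicity. Since $c/\tau(c)$ is a feasible weight vector,
$$\rho_c(x)\le\sum_ic_ix_i\le\tau(c)\rho_c(x),$$
which gives the ratio. These two inequalities also underlie the generalization bound of FAFL.

*Proof of (b).* Let $K=G(\tau)<\tau-1$. Choose positive integers $q<s$ such that $\sigma=s/q$ satisfies $\max(K,\tau-2)<\sigma<\tau-1$, and put $\kappa=\tau-1-\sigma$. By Lemma B.1, it suffices to build an affine core system in which every point is $(K,\sigma)$-defeated.

**The system.** Choose an integer $r\ge1$ and $\xi\in(0,1)$ such that $\beta=\sigma^{1/(r+1)}$ satisfies
$$\beta^r>(1+2\xi)K.\tag{C.1}$$
Fix an integer $L\ge s/\xi$. The clients form levels $0,\dots,r$.

- Level $j\ge1$ has $L^j$ clients, each with reference cap $1/q$.
- Level $0$ has $L^{r+1}$ clients, each with reference cap $L^{-(r+1)}$.

We order the levels cyclically, so the level after $j$ always has $L^{j+1}$ clients.

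Let $H=\{\omega\in\mathbb R^I:\sum_i\omega_i=1\}$. A client $i$ at level $j$ has loss
$$f^i(\omega)=\frac{\beta^j\phi_\mu(\omega_i)}{\bar c_i},\qquad\text{where}\quad\mu=\frac{\zeta}{L^{r+1}},\quad\zeta=\frac{\xi}{\sigma(r+1)L^r}.$$
These losses are convex and smooth, and
$$\beta^j\frac{(\omega_i)_+}{\bar c_i}\le f^i(\omega)\le\beta^j\Big(\frac{(\omega_i)_+}{\bar c_i}+\zeta\Big).\tag{C.2}$$
On a sublevel set of $\sum_if^i$, all coordinates are bounded above and their sum is fixed. Such a set is therefore bounded.

**Donors and recipients.** Fix $\omega\in H$, and call $(\omega_i)_+$ the *burden* of client $i$. Let $j$ be a level with the largest total burden $X$. Then $X\ge1/(r+1)$.

If $j=0$, the *donors* are all clients of that level. Otherwise they are its $q$ most burdened clients. In both cases the donors have total cap one, and their total burden $D$ satisfies $D\ge X/L^j$. In particular,
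$$\sigma\zeta\le\xi D.\tag{C.3}$$

The *recipients* are the least burdened clients of the next level. We take $s-q$ of them if $j<r$, and one if $j=r$. That level has total burden at most $X$, so the recipients' total burden is at most $sX/L^{j+1}\le\xi D$.

Let $U$ consist of the donors and the recipients, and let $\Sigma=\sum_{i\in U}\omega_i$. By the preceding bounds and Lemma 1(a),
$$(\Sigma)_+\le(1+\xi)D,\qquad R_U(\omega)\ge\beta^jD.\tag{C.4}$$
We now define $\omega''\in H$ by redistributing $\Sigma$ within $U$ and leaving the other coordinates fixed.

**Case $j<r$: spreading.** Here $\bar c(U)=\sigma$. Put $\omega_i''=\bar c_i\Sigma/\sigma$ for $i\in U$. By (C.2), (C.3) and (C.4),
$$R_U(\omega'')\le\max_{i\in U}f^i(\omega'')\le\beta^{j+1}\Big(\frac{(1+\xi)D}{\sigma}+\zeta\Big)\le(1+2\xi)\beta^{j-r}D.$$

**Case $j=r$: concentrating.** Here $\bar c(U)\le1+1/q\le\sigma$. Set the donors' coordinates to $0$ and the recipient's coordinate to $\Sigma$. By (C.2), each loss in $U$ is at most $\beta^r\zeta$, apart from an additional $(\Sigma)_+/\bar c_i$ for the recipient $i$. The recipient's weight is at most $\bar c_i$, and $\beta^r\le\sigma$. Hence
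$$R_U(\omega'')\le\beta^r\zeta+(1+\xi)D\le(1+2\xi)D=(1+2\xi)\beta^{j-r}D.$$

In both cases, (C.1) and (C.4) give $R_U(\omega)>KR_U(\omega'')$.

Finally, subtract a small positive amount from every coordinate of $\omega''$ outside $U$, and add the total to one coordinate in $U$. Call the result $\omega'\in H$. The strict inequality persists by continuity. Every client outside $U$ strictly gains, because $\phi_\mu$ is strictly increasing. Thus (B.1) holds. □

## D PROOF OF REMARK 1

*Proof.* The proof of Theorem 1(a) uses only $\tau(c)\ge1$. For the lower bound, choose a rational $\sigma$ with $K=G(\tau)<\sigma<\tau$, and use the core system of Appendix C.

In the proof of Lemma B.1, delete the null client and use $\pi$ simply as the low value of each cap. Choose $\kappa\in(0,1]$ with $\kappa<\tau-\sigma$. Once the guards are fixed, also require $n\pi\le\min(1,\tau-\sigma-\kappa)$.

Every profile used has total cap at least one, because the donors alone have total cap one. The bound $G(\tau(c))\le\bar K$ still holds, and the last profile has $\tau(c)\le\tau$. The rest of the proof is unchanged. □

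## E PROOF OF THEOREM 2

*Proof of (a).* Since $w$ is strictly increasing, the exchange argument of Appendix C proves monotonicity.

Put $\nu=1+1/r$, $\Phi(x)=(\sum_iw(c_i)x_i^\nu)^{1/\nu}$ and $\rho=\rho_c(x)$. Every feasible $\lambda$ satisfies
$$\sum_i\frac{\lambda_i^{r+1}}{w(c_i)^r}\le\sum_i\frac{\lambda_i}{\min(1,nc_i)}\le\sum_i\Big(\lambda_i+\frac1n\Big)\le2.$$
Hölder's inequality with exponents $\nu$ and $r+1$ therefore gives $\rho\le2^{1/(r+1)}\Phi(x)$.

Conversely, let $E=\{i:x_i>\rho\}$. Use $w(c_i)\le c_i$ off $E$ and $w(c_i)\le n^{1/r}c_i^\nu$ on $E$. By Lemma 1(c),
$$\Phi(x)^\nu\le\tau(c)\rho^\nu+n^{1/r}\Big(\sum_{i\in E}c_ix_i\Big)^\nu\le\big(\tau(c)+n^{1/r}\big)\rho^\nu.$$
Combining the two comparisons gives the ratio.

*Proof of (b).* Let $\beta=s^{1/(r+1)}$. For $1\le j\le r$, level $j$ consists of the nodes at depth $j$ of a complete $s$-ary tree, each with reference cap $1$. Level $0$ has $s^r$ clients with reference cap $s^{-r}$, matched one-to-one with the leaves.

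One unit of burden starts evenly spread over level $0$. The first move transfers all of it evenly to level $1$. The clients of levels $1,\dots,r$ then move one at a time, in order of depth. An internal node divides its burden equally among its children, and a leaf passes its burden to its partner in level $0$. After $T=1+s+\dots+s^r\le2s^r$ moves, the initial state returns. Each client receives burden exactly once per cycle, and holds none just before receiving it.

Let $H=\{0,\dots,T-1\}$ index the states. Let $b_i(t)$ be the burden of client $i$ in state $t$. Let $a_i(t)\in\{0,\dots,T-1\}$ be the number of moves since it last received burden, counted cyclically. For a client at level $j$ and a small $\epsilon>0$, set
$$f^i(t)=2^{-a_i(t)/T}\Big(\frac{\beta^jb_i(t)}{\bar c_i}+\epsilon\Big).$$

Consider the move from $t$ to $t'=t+1\bmod T$, and suppose that it transfers an amount $D$ out of level $j$. Let $U$ consist of its donors and recipients. The donors have total cap one, and $\bar c(U)\le s+1$. We have
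$$R_U(t)\ge\tfrac12\beta^jD,\qquad R_U(t')\le\beta^{j-r}D+\epsilon.$$
For $j<r$, the second bound holds because every loss in $U$ is at most $\beta^{j+1}D/s+\epsilon$. For $j=r$, it holds because the recipient's weight is at most its cap.

Every client outside $U$ has $f^i(t)=2^{1/T}f^i(t')>0$, and $2^{1/T}>1+1/(3s^r)$. For small $\epsilon$, every state is therefore $(G(s+3),s+1)$-defeated with the required margin. Apply Lemma B.1 with $\kappa=1$. The number of clients is at most $(T-1+s^r)+T+1\le5s^r$.

*Proof of (c).* We use guards that each constrain one coordinate. Let $k\ge256$, $\theta=k^{-1/2}$ and $h=1/\lceil48k^{5/2}\rceil$. Let $\mathcal W=[0,1]^k$, and write $\bar u$ for the mean coordinate of $u\in\mathcal W$. Divide $[0,1]$ into closed intervals of length $h$. The clients are as follows.

| Client | Loss | Raised cap |
|---|---|---|
| $A_l$, for $l\in[k]$ | $\sqrt k\,(u_l+\theta(1-\bar u))$ | $1/k$ |
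| $B_l$, for $l\in[k]$ | $1-u_l+\theta(1-\bar u)$ | $1$ |
| Guard $(l,j,J)$, for $j\ne l$ and each interval $J$ | $\theta u_l+kh^{-2}\operatorname{dist}(u_j,J)^2$ | $1$ |

Each of these clients has share $\pi<1/k$, and a null client has the rest. Take $\pi$ so small that the null share is positive and $\pi\sum_if^i\le\theta$ on $\mathcal W$. This federation is regular and has $n=\Theta(k^{9/2})$ clients. It suffices to rule out a monotone rule with ratio $K=\sqrt k/16$.

Start with all $A_l$ and $B_l$ raised, and all other caps equal to the shares. At this profile $f_c(0)\le4$, while $f_c(u)\ge\sqrt k\,\bar u$ for every $u$. The outcome therefore has $\bar u\le1/4$. Fix $l$ with $u_l\le1/4$.

For each $j\ne l$ in turn, raise the guard $(l,j,J_j)$, where $J_j$ contains the current value of $u_j$. Just before it is raised, this guard has loss $\theta u_l$. By monotonicity, $u_l$ does not increase.

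Fix $u^*$ with $u_l^*=1$ and $u_j^*\in J_j$ for $j\ne l$. At the present profile and all later ones, $f_c(u^*)\le3\sqrt k$. At each outcome, every raised guard thus has loss at most $3K\sqrt k<k$. It follows that $\operatorname{dist}(u_j,J_j)<h$ for all $j\ne l$. From now on, each such coordinate changes by at most $3h$ in any step.

Now lower the caps of $A_j$ and $B_j$ to $\pi$, for all $j\ne l$, one client at a time. Let $\Delta$ denote the change of the outcome in one step. The lowered client's loss cannot decrease, so $\theta\Delta\bar u\le|\Delta u_j|\le3h$. Consequently,
$$\Delta u_l=k\Delta\bar u-\sum_{j\ne l}\Delta u_j\le6hk^{3/2}.$$
There are fewer than $2k$ steps, so the final outcome has $u_l\le\frac14+12hk^{5/2}\le\frac12$. Client $B_l$ still has cap one, and hence $f_c(u)\ge1/2$.

At $u^*$, the raised guards and $B_l$ have loss at most $\theta$. Client $A_l$ contributes at most $2\theta$, and the remaining clients contribute at most $\theta$. By Lemma 1(b), $f_c^*\le4\theta$. Thus $Kf_c^*\le1/4$, a contradiction. □

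## F PROOF OF THEOREM 3

*Proof.* We use an envelope argument of the kind familiar from one-parameter mechanism design. Write $z_i(c)=(f^i(\omega(c))-\eta(c))_+$. By Lemma 1(d),
$$f_c^*=\eta(c)+\sum_jc_jz_j(c).$$
Therefore $y_i(c)\ge\eta(c)+z_i(c)\ge f^i(\omega(c))$, and
$$\rho_c(y(c))\le f_c^*+\sum_jc_jz_j(c)\le2f_c^*.$$

Let $c'$ raise $c_i$ by $\Delta>0$. Evaluating each profile's objective at the other profile's minimizer gives
$$\Delta z_i(c')\le f_{c'}^*-f_c^*\le\Delta z_i(c).$$
In particular $z_i(c')\le z_i(c)$. Since $c_i'\le1$,
$$y_i(c')\le f_c^*+\Delta z_i(c)+(1-c_i')z_i(c)=y_i(c).\qquad\square$$

## G PROOF OF THEOREM 4

*Proof.* Lemma 1(b) gives $\rho_c\le\Psi_c$. Choosing the set $E$ of Lemma 1(c) gives $\Psi_c\le2\rho_c$. Hence the rule is $2$-approximate.

Fix $i$ and all caps other than $c_i$. Let $\psi_x(t)$ denote $\Psi_c(x)$ when $c_i=t$. This function is continuous and nondecreasing. For $t<t'$, it has three further properties.

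1. *$\psi_x(t')\le\psi_x(t)+2x_i(t'-t)$.* Each expression minimized in (2) grows at rate at most $2x_i$.

2. *If $\psi_x(t)\ge2x_i$, then $\psi_x(t')=\psi_x(t)$.* For a set $E$ that is optimal at $t$, the second term in (2) is at least $\psi_x(t)/2\ge x_i$. Removing $i$ from $E$ therefore increases neither term. So some optimal set omits $i$, and its value does not depend on $t$.

3. *If $\psi_x(t')<x_i$, then $\psi_x(t)\le\psi_x(t')-x_i(t'-t)$.* Every set that is optimal at $t'$ must contain $i$. Its value falls at rate at least $x_i$ as the cap decreases.

Let $a$ and $b$ be the loss vectors selected at caps $t$ and $t'$, where $t<t'$. Suppose that $b_i>2a_i$. Optimality gives
$$\psi_a(t)\le\psi_b(t)\le\psi_b(t')\le\psi_a(t').\tag{G.1}$$

If $\psi_a(t)\ge2a_i$, property 2 makes all terms of (G.1) equal. Both models are then minimizers at both profiles. The fixed tie-breaking order forces them to coincide, which contradicts $b_i>2a_i$.

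If $\psi_a(t)<2a_i$, continuity and property 2 give $\psi_a(t')\le2a_i$. Then $\psi_b(t')<b_i$, so properties 3 and 1 yield
$$\psi_b(t)\le\psi_b(t')-b_i(t'-t)<\psi_a(t')-2a_i(t'-t)\le\psi_a(t).$$
This contradicts (G.1). Hence $b_i\le2a_i$, and the rule is $2$-monotone. □
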